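# A Short Proof of the Mis-clustering Bound for Perturbed Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data are often quantized or compressed before spectral clustering, and one would like to know how many points change cluster as a result. Huang, Yan, Jordan and Taft bounded the fraction of such points by the squared perturbation of the second Laplacian eigenvector, using a water-filling argument. In this paper we obtain their bound from the Cauchy–Schwarz inequality and one count of the overlap of two sets. We work in the two-cluster model of their proof, and use only its second moments. The argument allows arbitrary cluster sizes, needs no assumption on correlations, and gives a slightly stronger inequality. An example shows that the bound is false if the cluster model is dropped.

## 1 Introduction

Large data sets are rarely clustered in their original form. They are first rounded, subsampled or compressed, and the savings must be weighed against the damage to the clustering. For spectral bipartitioning [2], the analysis of this tradeoff has two parts. Matrix perturbation theory controls the movement of an eigenvector, and a second argument converts that movement into a number of mis-clustered points.

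The main result of Huang, Yan, Jordan and Taft [1, Proposition 1] supplies the second part: the mis-clustering rate $\eta$ is at most the squared distance $\delta^2$ between the original and perturbed eigenvectors. Their proof maximizes the number of errors under three quadratic constraints in six families of auxiliary variables, reduces to an extremal case, and then eliminates the variables. Later work used perturbation analysis to design fast approximate algorithms [3] and to treat several eigenvectors [4]. We know of no other proof of the general statement.

A special case has a familiar one-line proof (see, e.g., [5]). If every entry of the original eigenvector $\mathbf v$ is $\pm1/\sqrt n$, each change of sign adds at least $1/n$ to $\delta^2$. For any other unit vector this reasoning gives only $\eta\le\delta^2/(n\min_i v_i^2)$, whose constant exceeds one and can be arbitrarily large. Recent bounds likewise depend on how far the entries are from zero [6], or concern a reference vector with entries of equal magnitude [7].

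In this paper we prove the general bound by estimating the inner product of the two eigenvectors. Mis-clustered points contribute nothing positive to it, and the contribution of the others is limited by the overlap of the old and new clusters. The normalized overlap that appears is a standard quantity, being a term of the $\chi^2$ comparison of partitions, which Meilă [8] related to misclassification error. The inequalities we use are classical. Our contribution is the observation that they suffice.

Section 2 fixes notation, Section 3 states the assumptions and results, Section 4 tests them on examples, and Section 5 concludes. The proofs are in the Appendix and use no result from [1].

## 2 Spectral bipartitioning and perturbed data

### 2.1 Background on the algorithm

Given the rows $\mathbf x_1,\dots,\mathbf x_n$ of a data matrix $X$, set
$$K_{ij}=\exp\left(-\frac{\|\mathbf x_i-\mathbf x_j\|^2}{2\sigma_k^2}\right),\qquad D=\mathrm{diag}\Big(\sum_jK_{ij}\Big),\qquad L=I-D^{-1}K.$$
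Let $\mathbf v$ be a unit eigenvector for the second smallest eigenvalue of $L$. The algorithm returns the clusters $a=\{i:v_i>0\}$ and $b=\{i:v_i\le0\}$.

### 2.2 Perturbation of the input

On perturbed data $X+W$, the algorithm produces a unit vector $\tilde{\mathbf v}$ and clusters $a'$, $b'$. The indices then fall into *four sets*. Those in $a\cap a'$ and $b\cap b'$ keep their membership, while those in $a\cap b'$ and $b\cap a'$ change it. We write
$$m_-=|a\cap b'|,\quad m_+=|b\cap a'|,\quad m=m_-+m_+,\quad \eta=\frac mn,\quad \delta^2=\|\tilde{\mathbf v}-\mathbf v\|^2.$$
For a set $S$ of indices, $\|\mathbf v\|_S^2$ denotes $\sum_{i\in S}v_i^2$.

## 3 Mis-clustering rate and eigenvector perturbation

### 3.1 Bounding the mis-clustering rate

The assumptions of [1] are as follows.

- **B1.** The entries of $\mathbf v$ fall into two clusters, $a$ and $b$, both of size of order $n$.
- **B2.** The same holds for $\tilde{\mathbf v}$, $a'$ and $b'$, and $m<\min(|a|,|b|)$.
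- **B3.** Within each of the four sets, the increments $\tilde v_i-v_i$ share one distribution with bounded second moment, and are uncorrelated with the entries of $\mathbf v$.

The conclusions are
$$\eta\le\delta^2\tag{1}$$
and, when the increments are independent,
$$\eta\le(1+o_p(1))\,\mathrm E\delta^2.\tag{2}$$

The statement in [1] leaves the meaning of "cluster" and the underlying probability law to its proof. There, each entry is the mean of its cluster plus a zero-mean fluctuation, and the fluctuations in a cluster have a common variance. Expectations are taken with the four sets and $\delta^2$ held fixed. We adopt the same meaning, and the Appendix locates each of these conventions in [1]. If "cluster" meant only a large set of entries of one sign, (1) would be false (Example 1).

To make this precise, let $\mathcal G$ be any $\sigma$-field that determines the four sets, and write $\mathrm E_{\mathcal G}$ for conditional expectation. In the setting of [1], $\mathcal G$ is generated by the four sets and $\delta^2$. We need only the following consequence of the cluster model in B1 and B2.

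- **C.** The second moment $\mathrm E_{\mathcal G}v_i^2$ is constant over $i\in a$ and over $i\in b$. Likewise, $\mathrm E_{\mathcal G}\tilde v_i^2$ is constant over $i\in a'$ and over $i\in b'$.

**Proposition 1.** *Let $\mathbf v$ and $\tilde{\mathbf v}$ be random unit vectors satisfying C. Then, almost surely,*
$$\eta\;\le\;2-2\sqrt{1-\eta}\;\le\;\mathrm E_{\mathcal G}\,\delta^2.\tag{3}$$
*In particular, (1) holds in the setting of [1]. Moreover, $\eta\le\mathrm E[\delta^2\mid a,a']$. Thus, with the four sets given, (2) holds without the $o_p(1)$ term and without independence.*

**Remarks.** (i) Neither B3 nor the restrictions on $m$ and the cluster sizes are needed. (ii) Suppose that $\mathcal G$ determines $\delta^2$ and that the angle $\theta$ between the vectors is acute. Then (3) gives $\eta\le\sin^2\theta=\delta^2-\delta^4/4$. The same function of $\theta$ appears in [7] for two equal communities and a reference vector with entries of equal magnitude. (iii) The proof uses less than C. It is enough that, in each cluster, the entries that keep their membership have average second moment at most that of the whole cluster. For two fixed vectors, this can be checked with no probability model.

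### 3.2 Averaging over the clusters

One may also read the expectation in (2) as an average over all perturbations of fixed data, so that the four sets vary. The argument of [1] appeals at this point to the concentration of $\delta^2$. It is easier to use the concentration of $m$.

**Corollary 2.** *Fix $\mathbf v$. Suppose that (1) holds almost surely and that the increments are independent, and let $\mu=\mathrm E\delta^2>0$. Then for every $\varepsilon>0$,*
$$\mathrm P\big(\eta>(1+\varepsilon)\mu\big)\le\min\left\{n\mu,\ \frac1{\varepsilon^2n\mu}\right\}.$$
*Hence (2) also holds in this reading if $n\mu\to\infty$ or $n\mu\to0$.*

**Remark.** When $n\mu$ is of constant order, this reading of (2) does not follow from the assumptions on the two vectors (Example 2).

## 4 Evaluation

Three examples show the limits of these statements. None is used in the proofs.

**Example 1 (the cluster model cannot be dropped).** Take data on the line with kernel $K(x,y)=2^{-(x-y)^2}$. Put $2N$ points at each of $\pm1$ and $N$ points at each of $\pm t$. At $t=0$, the nonzero eigenvalues of $D^{-1}K$ are those of
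$$\begin{pmatrix}16/25&8/25&1/25\\1/4&1/2&1/4\\1/25&8/25&16/25\end{pmatrix},$$
namely $1$, $3/5$ and $9/50$. The eigenvector for $3/5$ is $(-1,0,1)$.

This eigenvalue is simple. By continuity and reflection symmetry, for small $t>0$ the vector $\mathbf v$ takes values $-c,-s,s,c$ at $-1,-t,t,1$, where $c>0$ and $s\to0$ as $t\to0$. Also $s\ne0$, since otherwise the eigenvector equation at $t$ would give $K(t,1)=K(t,-1)$.

Perturb the data by exchanging the points at $t$ and $-t$. This reverses the signs of the middle entries of $\mathbf v$. All four clusters have size $3N$, and $m=2N$. The increments are constant on each of the four sets. So B3 and all the size conditions hold, yet
$$\eta=1/3,\qquad \delta^2=8Ns^2\to0\quad\text{as }t\to0.$$

Requiring i.i.d. zero-mean noise (Assumption A of [1]) does not help. Let the entries of $W$ be uniform on $\{-2t,0,2t\}$, and orient $\tilde{\mathbf v}$ so that $\langle\mathbf v,\tilde{\mathbf v}\rangle>0$. Condition on the four sets above, an event of positive probability. Each set consists of coincident original points, so its increments are exchangeable. Since $\mathbf v$ is fixed, B3 holds. Again $\eta=1/3$, while $\delta\to0$ by continuity.

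**Example 2 (the excluded regime of Corollary 2).** Let $n\ge4$ be even, and let $\mathbf v$ have $n/2$ entries equal to each of $\pm1/\sqrt n$. Obtain $\tilde{\mathbf v}$ by reversing the first sign with probability $1/8$. These unit vectors satisfy B1–B3 and C, and the increments are independent. Here $\mu=1/(2n)$, so $\eta=2\mu$ with probability $1/8$ for every $n$.

**Example 3 (the constant).** Let $a\subset a'$ have sizes $k$ and $k+m$, and let $\mathbf v$ and $\tilde{\mathbf v}$ be their normalized indicator vectors. Then C holds and $\delta^2=2-2\sqrt{k/(k+m)}$. If $k/n\to\alpha\in(0,1)$ and $1\le m=o(n)$, then B1–B3 hold and $\eta/\delta^2\to\alpha$. Thus no constant below one is valid in (1) for all unit vectors satisfying the assumptions.

## 5 Conclusion

The mis-clustering bound of Huang, Yan, Jordan and Taft rests on three facts: both eigenvectors have unit length, mis-clustered points add nothing positive to their inner product, and the entries of a cluster have equal mean square. No optimization is needed. Only the last fact is an assumption, so it is the one to examine before applying the bound to data.

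## 6 Appendix

**The origin of condition C.** The proof in [1] writes the entries in $a,b,a',b'$ as cluster means plus zero-mean fluctuations $A_i,B_j,U_i,V_j$. An entry that changes cluster has this form at both ends: in their notation, its jump is $Z_j=a'+U_j-b-B_j$. In the expectation preceding their Eq. (24), every $B_j$ contributes $\mathrm EB_1^2$ and every $U_j$ contributes $\mathrm EU_1^2$, whether or not the entry changes cluster. The $A_i$ and $V_j$ contribute $\mathrm EA_1^2$ and $\mathrm EV_1^2$, and moves in the opposite direction are treated by symmetry.

The second moment of an entry is therefore its squared cluster mean plus a variance common to the cluster, which gives C. In that computation, and in their Eq. (20), the sets are given and $\delta^2$ passes through the expectation as a constant. This is the conditioning on $\mathcal G$.

**Proof of Proposition 1.** Let $S=a\cap a'$ and $p=|S|$, and suppose $p>0$. Since $|a||a'|=(p+m_-)(p+m_+)\ge p(p+m)$ and $p+m\le n$,
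$$\frac{p^2}{|a||a'|}\le\frac p{p+m}=1-\frac m{p+m}\le1-\eta.\tag{4}$$
Apply in turn the Cauchy–Schwarz inequality, condition C, and (4) together with $\sqrt{xy}\le(x+y)/2$:
$$\begin{aligned}
\mathrm E_{\mathcal G}\sum_{i\in S}v_i\tilde v_i
&\le\Big(\mathrm E_{\mathcal G}\|\mathbf v\|_S^2\cdot\mathrm E_{\mathcal G}\|\tilde{\mathbf v}\|_S^2\Big)^{1/2}\\
&=\Big(\frac p{|a|}\mathrm E_{\mathcal G}\|\mathbf v\|_a^2\cdot\frac p{|a'|}\mathrm E_{\mathcal G}\|\tilde{\mathbf v}\|_{a'}^2\Big)^{1/2}\\
&\le\sqrt{1-\eta}\;\,\mathrm E_{\mathcal G}\frac{\|\mathbf v\|_a^2+\|\tilde{\mathbf v}\|_{a'}^2}2.
\end{aligned}$$
The resulting bound is trivial if $p=0$. It also holds with $b,b'$ in place of $a,a'$, which only exchanges $m_-$ and $m_+$.

Add the two bounds. Every remaining index has $v_i\tilde v_i\le0$, and both vectors have unit length, so $\mathrm E_{\mathcal G}\langle\mathbf v,\tilde{\mathbf v}\rangle\le\sqrt{1-\eta}$. Since $\sqrt{1-\eta}\le1-\eta/2$,
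$$\mathrm E_{\mathcal G}\,\delta^2=2-2\,\mathrm E_{\mathcal G}\langle\mathbf v,\tilde{\mathbf v}\rangle\ge2-2\sqrt{1-\eta}\ge\eta.$$
This is (3). If $\mathcal G$ determines $\delta^2$, the left side equals $\delta^2$, which gives (1). Averaging with the four sets fixed gives $\eta\le\mathrm E[\delta^2\mid a,a']$. ∎

**Proof of Corollary 2.** With $\mathbf v$ fixed, whether index $i$ changes cluster depends only on the $i$th increment. So $m$ is a sum of independent indicators, and by (1), $\mathrm{Var}\,m\le\mathrm Em\le n\mu$. The event $\eta>(1+\varepsilon)\mu$ implies both $m\ge1$ and $m-\mathrm Em>\varepsilon n\mu$. The inequalities of Markov and Chebyshev give the two bounds. ∎
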